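# The Effect of Size on Iterative Methods for Sparse Linear Programming at Fixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

He Bing-sheng observed that the number of projection and contraction iterations needed for a fixed max-norm precision hardly grows with the size of a linear program. We determine the worst-case effect of size. We consider linear programs, and monotone linear complementarity problems, of dimension $N$ with boundedly many nonzeros in each row and column, whose matrix entries and some primal-dual solution are bounded by one. For small $\varepsilon$ and large $N$, an iteration that treats all coordinates by the same rule needs $\Omega(N^{1/3}\varepsilon^{-2/3})$ matrix-vector products to reach precision $\varepsilon$, whatever its step sizes. For parallel algorithms that exchange messages of any length along the nonzeros of the matrix, the optimal number of rounds is $N^{1/4}\varepsilon^{-3/4}$, up to a factor $O(\log N)$. If the processors must run in polynomial time and NP ≠ RP, it is $N^{1/3}\varepsilon^{-2/3}$, up to the same factor. Total work behaves differently: a randomized contraction method that updates large coordinates more often has the expected cost of only $O(\varepsilon^{-1}\log^4(N/\varepsilon))$ matrix-vector products.

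## 1. Introduction

The projection and contraction (PC) method of He [7] uses only matrix-vector products, inner products and componentwise operations. It stops when the residual $e(u)$ of the optimality conditions is small in the max-norm. From experiments on transportation problems, He concluded that at fixed precision the iteration count depends little on the number of variables. He therefore proposed the method for large sparse problems and for parallel computers.

The theory does not explain this observation. Suppose that the matrix has bounded entries and boundedly many nonzeros per row and column, and that some solution has all its $N$ components in $[-1,1]$. The contraction inequality of [7] then gives $O(N/\varepsilon^2)$ iterations. Anchored extragradient methods [3] give $O(\sqrt N/\varepsilon)$ iterations, hence $O(N^{3/2}/\varepsilon)$ operations. We know of no better published bound for this stopping test, and of no lower bound on this class that grows as a power of $N$.

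For weaker tests, size is known to matter little. Primal and dual feasibility in the max-norm can be reached with $\varepsilon^{-1}$ products, up to logarithms [15]. Packing and covering programs can be approximated in objective value in logarithmically many parallel rounds [10]. The test of [7] also asks for complementarity in every coordinate, and this changes the answer.

We prove the following for the class above, with $\varepsilon$ below an absolute constant and $N$ large. The models are defined in Section 2.

| Quantity | Lower bound (order) | Upper bound (order) |
|---|---|---|
| Products used by a uniform iteration, such as PC | $N^{1/3}\varepsilon^{-2/3}$ | no new bound claimed |
| Rounds, polynomial-time processors | $N^{1/3}\varepsilon^{-2/3}$, unless NP = RP | $N^{1/3}\varepsilon^{-2/3}\log N$ |
| Rounds, unrestricted processors | $N^{1/4}\varepsilon^{-3/4}$ | $N^{1/4}\varepsilon^{-3/4}\log N$ |
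| Expected real operations | $N$ (trivial) | $N\varepsilon^{-1}\log^4(N/\varepsilon)$ |

Thus no step-size rule makes the iteration count insensitive to size, but the work per nonzero can be made insensitive up to logarithms. Also, although linear programming is solvable in polynomial time, solving it with the least possible number of rounds is NP-hard.

Section 2 fixes the setting and proves a locality lemma. Section 3 states two parallel algorithms, which are analysed in Section 4. Section 5 proves the lower bounds. Section 6 gives the algorithm with nearly linear work, and Section 7 contains final remarks.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and max-norms. Subscripts denote components and superscripts label vectors. Scalar functions act on vectors componentwise. An integer $s\ge20$ is fixed throughout, and constants in $O(\cdot)$ may depend on $s$ only. We assume $N\ge2$ and $0<\varepsilon\le1$.

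## 2. Theoretical Background

### 2.1. The problem

Let $M$ be an $N\times N$ matrix with $u^TMu\ge0$ for all $u$, and put $F(u)=Mu+q$. Let $\Omega=\prod_i\Omega_i$, where $\Omega_i=[0,\infty)$ for $i$ in a given set $I$ and $\Omega_i=\mathbb R$ otherwise. For $u_i\in\Omega_i$ we write $u_i\perp g$ if $(t-u_i)g\ge0$ for all $t\in\Omega_i$. Clearly

$$u_i\perp g,\quad v_i\perp g'\quad\Longrightarrow\quad (u_i-v_i)(g-g')\le0. \tag{1}$$

A *solution* is a point $u\in\Omega$ with $u_i\perp F_i(u)$ for all $i$. As in [7], let

$$e(u)=u-P_\Omega[u-F(u)].$$

Then $e_i(u)=\min\{u_i,F_i(u)\}$ for $i\in I$, and $e_i(u)=F_i(u)$ otherwise. An *$\varepsilon$-solution* is a point $u\in\Omega$ with $\|e(u)\|_\infty\le\varepsilon$. When $\|q\|_\infty=1$, this is the stopping test of PC Algorithm 1 in [7].

The linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual correspond to

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

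In terms of the reduced costs $r=c-A^Ty$, an $\varepsilon$-solution is a pair with $x\ge0$ and

$$\|Ax-b\|_\infty\le\varepsilon,\qquad r_j\ge-\varepsilon,\qquad r_j>\varepsilon\Rightarrow x_j\le\varepsilon\quad\text{for all }j. \tag{2}$$

We call a problem *sparse* if $|M_{ij}|\le1$ and every row and column of $M$ has at most $s$ nonzeros. We call it *bounded* if it has a solution $u^*$ with $\|u^*\|_\infty\le1$. For a sparse problem, $e$ is $s$-Lipschitz in $u$ and $1$-Lipschitz in $q$, both in the max-norm.

Distinct indices $i,j$ are *neighbours* if $M_{ij}\ne0$ or $M_{ji}\ne0$. Let $d(i,j)$ be the distance in this graph, and let $B(i,r)=\{j:d(i,j)\le r\}$.

### 2.2. Two classes of methods

A *uniform iteration* keeps a state $\xi_i$ at each index. Initially $\xi_i$ records $q_i$, $M_{ii}$ and $\Omega_i$. Round $k$ performs

$$\xi_i\leftarrow\Phi_k\big(\xi_i,\ \{(M_{ij},M_{ji},\xi_j): j\text{ a neighbour of }i\}\big),$$

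where the braces denote a multiset. The output is $u_i=\Phi(\xi_i)$. The maps $\Phi_k$ and $\Phi$ may depend on the whole problem in any way, but not on $i$.

A product with $M$ or $M^T$ takes one round. Componentwise operations and global scalars, such as inner products, norms and step sizes, cost nothing. The class thus contains the PC, extragradient and primal-dual hybrid gradient methods started at zero, with any rule for step sizes, averaging or restarts. It includes diagonal scalings that are themselves computed by such rounds.

A *local algorithm with $T$ rounds* is the model of Linial [11]. There is one processor per index, and in each round neighbours exchange messages of any length. Equivalently, the output $u_i$ is a function of $i$, $N$, $\varepsilon$, the random choices, and the data of the indices $j\in B(i,T)$. These data are the label $j$, row and column $j$ of $M$, $q_j$ and $\Omega_j$. Random choices may be shared. On every bounded sparse problem, the output must be an $\varepsilon$-solution with probability at least $3/4$.

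A local algorithm is *efficient* if, for rational input, each $u_i$ is computed in time polynomial in $N$ and the input length.

### 2.3. A locality lemma

Fix $\bar u\in\Omega$ and an integer $T\ge2$. Define

$$f(t)=P_{[-\varepsilon/4,\,\varepsilon/4]}\Big(\frac tT\Big)+\frac{t}{32T^2},\qquad \Psi(u)=\sum_j\int_0^{u_j-\bar u_j}f(t)\,dt,$$

and consider the regularized conditions

$$u_j\perp F_j(u)+f(u_j-\bar u_j). \tag{3}$$

By strong monotonicity, exactly one $u\in\Omega$ satisfies (3) for all $j$.

**Lemma 1.** *There is an even integer $\rho=\rho(T)$, with $T\le\rho=O(T\log T)$, that has the following property. Let the problem be sparse, and let the solution $u$ of (3) satisfy $\Psi(u)\le\varepsilon^2T^2$. For each $i$, let $v^i\in\Omega$ satisfy $\Psi(v^i)\le\varepsilon^2T^2$ and fulfil (3) at every $j$ with $d(i,j)<\rho$. Then $(v^1_1,\dots,v^N_N)$ is an $\varepsilon$-solution.*

*Proof.* The second term of $f$ gives $\|u-\bar u\|\le8\varepsilon T^2$. Hence $|f(u_j-\bar u_j)|\le\varepsilon/2$ for all $j$, and $\|e(u)\|_\infty\le\varepsilon/2$. It remains to show that $|v^i_i-u_i|\le\varepsilon/(2s)$.

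Fix $i$, and write $v=v^i$ and $h=u-v$. Then $\|h\|\le16\varepsilon T^2$. Call $j$ *large* if $|u_j-\bar u_j|$ or $|v_j-\bar u_j|$ exceeds $\varepsilon T/4$. A large index contributes at least $\varepsilon^2T/32$ to $\Psi(u)+\Psi(v)$, so there are at most $64T$ of them. Put

$$L_t=\{j:d(i,j)=t\},\qquad E_t=\sum_{j\in B(i,t)}h_j\big(f(u_j-\bar u_j)-f(v_j-\bar u_j)\big).$$

Each summand lies between $h_j^2/(32T^2)$ and $2h_j^2/T$. It is at least $h_j^2/T$ when $j$ is not large.

Let $t<\rho$. Sum (1) over $B(i,t)$ and use the monotonicity of the corresponding principal submatrix of $M$. This gives

$$E_t\le-\sum_{j\in B(i,t)}h_j(Mh)_j\le\sum_{j\in L_t,\ l\in L_{t+1}}|M_{jl}h_jh_l|\le\frac s2\sum_{j\in L_t\cup L_{t+1}}h_j^2 .$$

If $L_t\cup L_{t+1}$ contains no large index, it follows that

$$E_{t-1}\le E_t\le\frac{sT}{2}(E_{t+1}-E_{t-1}).$$

This applies to all but $64T$ of the values $t=1,3,\dots,\rho-1$. Since $E_\rho\le512\varepsilon^2T^3$, we obtain

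$$h_i^2\le32T^2E_0\le2^{14}\varepsilon^2T^5\Big(1+\frac2{sT}\Big)^{64T-\rho/2}.$$

For $\rho=2\lceil CT\log T\rceil$ with a large constant $C=C(s)$, the right side is at most $\varepsilon^2/(2s)^2$. ∎

## 3. The New Algorithms and Their Relation to Other Algorithms

Both algorithms compute the points $v^i$ of Lemma 1. They differ in the centre $\bar u$. We assume $\varepsilon\ge1/N$ here, since $N$ rounds always suffice to collect a whole connected component.

**Algorithm 1** (at processor $i$).

Step 0. Set $\bar u=0$, $T=\lceil(2s^2N/\varepsilon^2)^{1/3}\rceil$ and $\rho=\rho(T)$.

Step 1. Choose $r\in\{\rho,\dots,2\rho\}$ for which $L=\{j:d(i,j)=r\}$ has the fewest elements. Let $B=B(i,r)$, and let $J$ be the diagonal matrix with ones on $L$ and zeros elsewhere.

Step 2. Find the point $v\in\Omega$ that vanishes outside $B$ and satisfies

$$v_j\perp\big(F(v)+f(v)+Jv\big)_j\qquad\text{for all }j\in B. \tag{4}$$

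Output $v_i$.

The term $Jv$ absorbs the error made by cutting the problem at $L$. The second algorithm first builds a better centre by gluing together exact local solutions.

**Algorithm 2.**

Step 0. Set

$$T=\lceil15sN^{1/4}\varepsilon^{-3/4}\rceil,\quad \eta=\frac{\varepsilon}{14s},\quad\alpha=\frac1{\eta T},\quad r=\lceil T\log(10N^2T)\rceil .$$

Then $0<\alpha<1$. Call $k$ *near* $i$ if $d(k,i)<r$.

Step 1. Each processor $k$ chooses, by a fixed rule, a point $u^k\in\Omega$ supported on $B(k,r)$ such that $\|u^k\|_\infty\le1$ and $e_i(u^k)=0$ for all $i$ near $k$. It also draws an independent positive stable variable $Z_k$, with $\mathbb E\exp(-tZ_k)=\exp(-t^\alpha)$.

Step 2. Each processor $i$ forms weights $\lambda'_k(i)$ with sum one. They are proportional to $Z_k\exp(-\eta d(k,i))$ for $k$ near $i$ and are zero otherwise. It sets

$$\bar u_i=\sum_k\lambda'_k(i)u^k_i,\qquad \bar g_i=\sum_k\lambda'_k(i)F_i(u^k).$$

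Step 3. Form the system (3) with centre $\bar u$, with $\varepsilon/2$ in place of $\varepsilon$, and with $q'=\bar g-M\bar u$ in place of $q$. Each processor $i$ looks for a point $v^i$ that meets the conditions of Lemma 1 for this system and equals $\bar u$ outside $B(i,\rho(T))$. It outputs $v^i_i$, or $0$ if there is no such point.

Step 1 is possible because the restriction of $u^*$ to $B(k,r)$ qualifies. The searches in Steps 1 and 3 are nonconvex, since the boundary values are free.

Exponential decay of influence is known under uniform second-order and regularity conditions [16], which a general linear program does not satisfy. Lemma 1 uses Toupin's energy method [17], but it skips the few layers in which the regularization is weak. A similar balance between regular and exceptional steps gives the exponent $2/3$ for matrix games in [8], in a different model.

The weights of Step 2 are a smoothed form of the random-shift decomposition of Miller, Peng and Xu [13]. Identity (5) below belongs to the theory of normalized stable variables [14]. Its use here is to gain two factors $1/T$ in the complementarity gap: two local solutions are seldom mixed, and they seldom conflict.

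## 4. Convergence Results

**Theorem 1.** *Let the problem be sparse and bounded, and let $\varepsilon\ge1/N$. Algorithm 1 is deterministic and efficient, and it returns an $\varepsilon$-solution in $O(N^{1/3}\varepsilon^{-2/3}\log N)$ rounds.*

*Proof.* Let $u$ solve (3). By (1) and monotonicity, $(u-u^*)^Tf(u)\le0$. Since $\Psi$ is convex with gradient $f$,

$$\Psi(u)\le\Psi(u^*)\le N/T\le\varepsilon^2T^2 .$$

Now let $v$ solve (4). Let $u^*_B$ equal $u^*$ on $B$ and zero elsewhere, and put $h=v-u^*_B$. Summing (1) over $B$ gives

$$h^T\big(Mh-M(u^*-u^*_B)+f(v)+Jv\big)\le0 .$$

The vector $M(u^*-u_B^*)$ vanishes on $B\setminus L$, and its entries are at most $s$ in absolute value. Also $-h_jv_j\le|h_j|-h_j^2$. Therefore

$$h^Tf(v)\le\sum_{j\in L}\big((s+1)|h_j|-h_j^2\big)\le s^2|L|\le s^2N/T .$$

By convexity,

$$\Psi(v)\le\Psi(u_B^*)+h^Tf(v)\le2s^2N/T\le\varepsilon^2T^2 .$$

Conditions (3) and (4) agree at distance less than $\rho$ from $i$, so Lemma 1 applies. The number of rounds is at most $2\rho=O(T\log N)$.

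For efficiency, introduce the first term of $f(v_j)$ as a variable $\zeta_j\in[-\varepsilon/4,\varepsilon/4]$, with operator component $T\zeta_j-v_j$. Then (4) becomes a strongly monotone affine variational inequality on a box. This reduces to a convex quadratic program, which can be solved exactly in polynomial time [9]. ∎

**Theorem 2.** *Let the problem be sparse and bounded, and let $\varepsilon\ge1/N$. Algorithm 2 uses $O(N^{1/4}\varepsilon^{-3/4}\log N)$ rounds, and it returns an $\varepsilon$-solution with probability at least $4/5$.*

*Proof.* The number of rounds is $O(r+\rho(T))=O(T\log N)$. We prove correctness in three steps.

*The weights.* Consider the untruncated weights

$$\lambda_k(i)=\frac{Z_ke^{-\eta d(k,i)}}{\sum_lZ_le^{-\eta d(l,i)}},\qquad p_k(i)=\frac{e^{-d(k,i)/T}}{\sum_le^{-d(l,i)/T}} .$$

Fix $i$, and put $Y_k=Z_ke^{-\eta d(k,i)}$, $a_k=e^{-d(k,i)/T}$ and $S=\sum_kY_k$. Then

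$$\mathbb E\,e^{-tY_k}=e^{-a_kt^\alpha},\qquad \mathbb E\,Y_ke^{-tY_k}=\alpha a_kt^{\alpha-1}e^{-a_kt^\alpha}.$$

Insert $S^{-1}=\int_0^\infty e^{-tS}dt$ and $S^{-2}=\int_0^\infty te^{-tS}dt$, and use independence. The result is

$$\mathbb E\,\lambda_k(i)=p_k(i),\qquad \mathbb E\,\lambda_k(i)\lambda_l(i)=\alpha\,p_k(i)p_l(i)\quad(k\ne l). \tag{5}$$

The denominator of $p_k(i)$ is at least one, so

$$\sum_i\ \sum_{k\text{ not near }i}p_k(i)\le N^2e^{-r/T}\le\frac1{10T}\le\frac\eta{10}. \tag{6}$$

Let $\mathcal A$ be the event that, for every $i$, the indices not near $i$ have total weight $\sum_k\lambda_k(i)$ at most $\eta$. By (5), (6) and Markov's inequality, $\mathcal A$ has probability at least $9/10$. On $\mathcal A$ we have $\lambda'_k(i)\le2\lambda_k(i)$ and $\|\lambda'(i)-\lambda(i)\|_1\le2\eta$.

For neighbours $i,j$, the weights $\lambda_k(i)$ and $\lambda_k(j)$ differ by a factor of at most $e^{2\eta}\le1+3\eta$. Hence $\|\lambda'(i)-\lambda'(j)\|_1\le7\eta$ on $\mathcal A$, and

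$$|q_i-q_i'|=\Big|\sum_jM_{ij}\sum_k\big(\lambda'_k(j)-\lambda'_k(i)\big)u^k_j\Big|\le7s\eta=\frac\varepsilon2. \tag{7}$$

*The gap.* For $k<l$, put $h=u^k-u^l$ and $\Delta_i^{kl}=-h_i(Mh)_i$. Then $|\Delta^{kl}_i|\le4s$. If $i$ is near both $k$ and $l$, complementarity of $u^k$ and $u^l$ at $i$ gives

$$\Delta_i^{kl}=u^k_iF_i(u^l)+u^l_iF_i(u^k)\ge0 .$$

Expanding the products $\bar u_i\bar g_i$, we find that on $\mathcal A$

$$\bar u^T\bar g\le4G,\qquad G:=\sum_{k<l}\ \sum_{i\text{ near }k\text{ and }l}\lambda_k(i)\lambda_l(i)\Delta^{kl}_i\ \ge0 .$$

Fix $k<l$ and let $w_i=p_k(i)p_l(i)$. At neighbouring indices the numbers $\sqrt{w_i}$ differ by a factor of at most $e^{2/T}\le1+4/T$. Monotonicity of $M$, applied to the vector $(\sqrt{w_i}\,h_i)_i$, yields

$$\sum_iw_i\Delta_i^{kl}\le\sum_{i,j}\big(\sqrt{w_iw_j}-w_i\big)M_{ij}h_ih_j\le\frac{16s}T\sum_iw_i .$$

The right sides add up to at most $8sN/T$ over all pairs $k<l$. By (6), deleting the terms in which $i$ is not near both $k$ and $l$ changes the total by at most $4s/(10T)$. So (5) gives $\mathbb E\,G\le9s\alpha N/T$. By Markov's inequality, with probability at least $4/5$ both $\mathcal A$ holds and

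$$\bar u^T\bar g\le\frac{360s\alpha N}{T}=\frac{5040s^2N}{\varepsilon T^2}\le\Big(\frac{\varepsilon T}2\Big)^2. \tag{8}$$

*The correction.* Assume $\mathcal A$ and (8). Let $u$ solve the system of Step 3, and let $F'(u)=Mu+q'$. Note that $F'(\bar u)=\bar g$. Moreover $\bar g$ is nonnegative on $I$ and zero elsewhere, so $u^T\bar g\ge0$. By convexity, (3) and monotonicity,

$$\Psi(u)\le(u-\bar u)^Tf(u-\bar u)\le(\bar u-u)^TF'(u)\le(\bar u-u)^T\bar g\le(\varepsilon T/2)^2 .$$

Each search in Step 3 succeeds, because the point equal to $u$ on $B(i,\rho)$ and to $\bar u$ elsewhere qualifies. By Lemma 1, the output is an $\varepsilon/2$-solution for $q'$. By (7), it is an $\varepsilon$-solution for $q$. ∎

## 5. Lower Bounds

**Theorem 3.** *There are absolute constants $\varepsilon_0,c_0,C_0>0$ such that the following statements hold for $\varepsilon\le\varepsilon_0$. They hold already for bounded sparse linear programs in standard form with $\|q\|_\infty=1$.*

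i) *For every $N\ge C_0/\varepsilon$ there is such a program of dimension $N$ on which no uniform iteration finds an $\varepsilon$-solution within $c_0N^{1/3}\varepsilon^{-2/3}$ rounds.*

ii) *Fix a rational $\varepsilon$. If an efficient local algorithm uses at most $c_0N^{1/3}\varepsilon^{-2/3}$ rounds for all large $N$, then NP = RP.*

iii) *For every $N\ge C_0/\varepsilon$, every local algorithm needs more than $c_0N^{1/4}\varepsilon^{-3/4}$ rounds.*

For part ii) we use the following form of the PCP theorem [5]. Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

Set $\varepsilon_0=\gamma/500$. For an integer $k\ge1$, put

$$K=2^k,\qquad Q=4^k,\qquad T=\lfloor\varepsilon_0K/\varepsilon\rfloor .$$

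### 5.1. The basic block

All variables are nonnegative. A *wire of length $\ell$* from $x_0$ to $x_\ell$ consists of the equations $x_t-x_{t-1}=0$, $1\le t\le\ell$, with new intermediate variables. A *block* has three parts.

1. **Detectors.** For $g=1,\dots,Q$, choose $(\beta_g,\bar\beta_g)\in\{(1,0),(0,1),(0,0)\}$ and impose
$$z_g+\bar z_g=\beta_g+\bar\beta_g,\qquad o_g+h_g-z_g=0,\qquad o_g+\bar h_g-\bar z_g=0 .$$
2. **Pins.** A new variable is set equal to $\beta_g$ and joined to $z_g$ by a wire of length $T$. The same is done for $\bar\beta_g$ and $\bar z_g$.
3. **Amplifier.** The $o_g$ are the leaves of a complete 4-ary tree of depth $k$. Each inner node $p$ has a variable $x_p$ and the equation $x_p-\frac12(\text{sum of its four children})=0$. A wire of length $T$ leads from the root to a variable $w$, called the *end* of the block.

Each $o_g$ has cost $-1$, and all other costs are zero. A block is *null* if all its right-hand sides are zero.

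Our programs consist of blocks and *side equations*. The latter involve only the $z_g$, the $\bar z_g$ and new variables of cost zero. In every case the side equations can be satisfied by $z=\beta$, $\bar z=\bar\beta$, with the new variables in $[0,1]$.

Such a program is bounded. Indeed, take $h=z=\beta$ and $\bar h=\bar z=\bar\beta$, keep the wires constant, and set $o$ and the amplifier to zero. For each $g$ one pin value is zero, say $\beta_g$. Give the multiplier $-1$ to the equation $o_g+h_g-z_g=0$ and to all equations of that pin and its wire. Give the multiplier $0$ to all other equations. Then $h_g=0$ has reduced cost $1$, and all other reduced costs vanish.

In this solution the amplifier is idle. In an approximate solution it measures

$$\delta=\frac1Q\sum_g\min\{z_g,\bar z_g\}.$$

**Lemma 2.** *In any $\varepsilon$-solution, every block satisfies $|w/K-\delta|\le4\varepsilon_0$. In particular, if $w$ equals the end of a null block in an $\varepsilon$-solution of any of our programs with the same $k$, then $\delta\le9\varepsilon_0$.*

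*Proof.* Let $y_p$ be the multiplier of the equation at the inner node $p$. Adding the conditions $r_j\ge-\varepsilon$ from $w$ back to the root gives $y_{\rm root}\le(T+1)\varepsilon$. For an inner node $p'$ with parent $p$, the same condition reads $y_{p'}\le y_p/2+\varepsilon$. Hence the parent $p$ of any leaf satisfies

$$y_p\le2\varepsilon+2T\varepsilon/K\le4\varepsilon_0 .$$

The reduced cost of $o_g$ is $-1+r_{h_g}+r_{\bar h_g}+y_p/2$. Therefore

$$r_{h_g}+r_{\bar h_g}\ge1-3\varepsilon_0>2\varepsilon .$$

By (2), $\min\{h_g,\bar h_g\}\le\varepsilon$, and so $|o_g-\min\{z_g,\bar z_g\}|\le2\varepsilon$.

The average over one level of the tree is twice the average over the level below, up to an error $\varepsilon$. The root thus differs from $K\delta$ by at most $3K\varepsilon$. The last wire adds an error of at most $T\varepsilon\le K\varepsilon_0$. This proves the first claim. A null block has $\delta\le\varepsilon_0$, which gives the second. ∎

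### 5.2. Proof of Theorem 3

In each part we rule out $T$ rounds and then compare $T$ with the dimension.

*Part i).* We use the symmetry argument for anonymous networks [2]. Suppose that a bijection from $B(i,T)$ to $B(i',T)$ sends $i$ to $i'$ and preserves $M$, $q$ and the sets $\Omega_j$. By induction on $t$, corresponding indices within distance $T-t$ of the centres have equal states after round $t$. Hence the outputs at $i$ and $i'$ are equal.

Take two disjoint blocks. The first has all pin pairs equal to $(1,0)$, and the second is null. Suppose that the output is an $\varepsilon$-solution.

Within distance $T$, each end sees only its own wire. The two ends therefore get the same value, and Lemma 2 gives $\delta\le9\varepsilon_0$ in the first block.

On the other hand, exchanging the barred and unbarred variables, with their equations and wires, preserves all data except the pin values. The pins lie at distance more than $T$ from $z_g$ and $\bar z_g$. Hence $z_g=\bar z_g\ge(1-\varepsilon)/2$ for every $g$ in the first block, a contradiction.

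The dimension is of order $QT$, that is, $K^3/\varepsilon$. Given $N\ge C_0/\varepsilon$, take the largest $k$ that fits and add zero columns of cost zero to reach dimension $N$. Then $T$ has order $N^{1/3}\varepsilon^{-2/3}$.

*Part ii).* Let a formula as above have $n$ variables, and hence $5n/3$ clauses. Choose $k$ with $n\le Q<4n$, and add unused Boolean variables up to $Q$. Take one block, and let $z_g$ and $\bar z_g$ stand for the two literals of variable $g$. For a clause with literals $z',z'',z'''$, add the side equation

$$\tfrac12(z'+z''+z''')-\sigma=\tfrac12$$

with a new variable $\sigma$. If the formula is satisfiable, let the pins encode a satisfying assignment. This gives a bounded sparse program $P$ of dimension $O(QT)$. For small $c_0$, the algorithm uses at most $T$ rounds on $P$.

The pins are farther than $T$ from every $z_g$ and $\bar z_g$. We can therefore compute the outputs at these variables in randomized polynomial time from the formula alone. For each $g$, make the literal with the larger output true, breaking ties arbitrarily. Accept if this assignment violates less than a fraction $\gamma$ of the clauses. Reject otherwise, and also reject if the polynomial time bound is exceeded. A formula of the second kind is never accepted.

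Suppose that the formula is satisfiable. Let $P_0$ be $P$ with $b$ replaced by $0$. With probability at least $1/2$, the same random choices succeed on both $P$ and $P_0$. The end $w$ gets the same value in both runs, so $\delta\le9\varepsilon_0$ in $P$.

Every clause has a literal with output at least $(1-2\varepsilon)/3\ge1/4$. A violated clause thus contains a variable with $\min\{z_g,\bar z_g\}\ge1/4$. There are at most $36\varepsilon_0Q\le144\varepsilon_0n$ such variables, and each lies in at most five clauses. The violated fraction is therefore at most $432\varepsilon_0<\gamma$, and we accept. Hence NP = RP.

*Part iii).* There are permutations $\pi_1,\dots,\pi_8$ of $\{1,\dots,Q\}$ such that

$$|X|\ge Q/2\quad\Longrightarrow\quad\Big|\bigcup_a\pi_a(X)\Big|>3Q/4. \tag{9}$$

This follows from the usual counting argument. For sets with $|X|=Q/2$ and $|Y|=Q/4$, eight random permutations all map $X$ outside $Y$ with probability at most $(2^{-Q/4})^8=4^{-Q}$. There are fewer than $4^Q$ such pairs.

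Take blocks numbered $0,\dots,K$, with variables $z_{t,g}$ in block $t$. For all $t\ge1$, $g$ and $a$, join $z_{t-1,g}$ to $z_{t,\pi_a(g)}$ by a wire of length $\ell=\lfloor1/(10\varepsilon)\rfloor$. Note that $K\ell\ge T$.

For $\beta\in\{0,1\}$, let $P^\beta$ have all pin pairs equal to $(\beta,1-\beta)$, together with the side equations $z_{0,g}=\beta$. Let $P_0$ be the same program with $b=0$. The three programs are bounded, and no row or column has more than 19 nonzeros. An algorithm with $T$ rounds succeeds on all three for some outcome of its random choices. Fix that outcome.

Every end gets the same value in the three runs. By Lemma 2, $\delta\le9\varepsilon_0$ in every block of $P^0$ and $P^1$.

Put $\zeta_{t,g}=z_{t,g}$ in $P^1$ and $\zeta_{t,g}=1-z_{t,g}$ in $P^0$. In each run let $X_t=\{g:\zeta_{t,g}>1/2\}$. Then $|X_0|=Q$. The outputs $z_{K,g}$ agree in the two runs, because these variables see neither the pins nor block $0$. Hence $|X_K|\le Q/2$ in at least one run. In that run, choose $t$ with

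$$|X_{t-1}|>Q/2\ge|X_t| .$$

Values change by at most $\ell\varepsilon\le0.1$ along a connecting wire. By (9), more than $3Q/4$ indices $g$ have $\zeta_{t,g}>0.4$. So more than $Q/4$ of them have $0.4<\zeta_{t,g}\le0.5$. For these indices $\min\{z_{t,g},\bar z_{t,g}\}\ge0.4-\varepsilon$. Block $t$ thus has $\delta>0.09>9\varepsilon_0$, a contradiction.

The dimension is of order $KQT$, that is, $K^4/\varepsilon$. After padding as in part i), $T$ has order $N^{1/4}\varepsilon^{-3/4}$. ∎

## 6. An Extension—A Multirate Contraction Algorithm

In Section 5 the delay comes from a few coordinates that can become large. This suggests updating each coordinate at a rate proportional to its current size.

The algorithm below combines the reflected point of Malitsky [12], variance reduction around a stored point [1, 4], sampling of single entries with local norms [4], and the hyperbolic entropy [6]. Sampling that favours large coordinates also appears in [18]. The methods of [1, 4] renew the whole stored point at once. Here each component is renewed at its own rate, and the quantity that contracts does not depend on the rates.

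We first rescale. Replace $u$, $M$ and $q$ by $4su/\varepsilon$, $M/(4s)$ and $q/\varepsilon$. A $1$-solution of the new problem gives an $\varepsilon$-solution of the old one. In the algorithm and its proof we may thus assume $|M_{ij}|\le1/(4s)$ and $\varepsilon=1$.

Given $R\ge N$, put

$$\Lambda=\operatorname{arsinh}R\in[1,R],\qquad\mu=\frac1{4\Lambda},\qquad\Omega_i^R=\Omega_i\cap[-R,R].$$

Index $i$ stores two numbers $\theta_i$ and $a_i$. They determine

$$u_i=\sinh\theta_i,\qquad v_i=2u_i-a_i,\qquad\omega_i=\exp\big\lceil\operatorname{arsinh}\max\{|u_i|,|a_i|\}\big\rceil$$

and the interval $\Theta_i=\{\theta:2\sinh\theta-a_i\in\Omega_i^R\}$.

**Algorithm 3.**

Step 0. Set $R=N$.

Step 1. Start from $\theta=a=0$ and run the following process for time $48\Lambda^2$.

- Between jumps, $\dot\theta_i=-F_i(a)-\mu\theta_i$, except that $\theta_i$ stops when it would leave $\Theta_i$.
- For each nonzero $M_{ij}$, at rate $p_{ij}=\omega_i+\omega_j$, set $\theta_i\leftarrow P_{\Theta_i}[\theta_i-M_{ij}(v_j-a_j)/p_{ij}]$.
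- For each $j$, at rate $\omega_j+2$, set $a_j\leftarrow u_j$.

End the run early if the number of jumps exceeds $CR\Lambda^3$, where $C=C(s)$ is a large constant.

Step 2. If $\|e(u)\|_\infty\le1$, stop. Otherwise double $R$ and go to Step 1.

The numbers $a_i$, $v_i$ and their midpoint $u_i$ always lie in $\Omega^R_i$. In particular $|\theta_i|\le\Lambda$. We count real arithmetic, comparisons, exponentials, logarithms and uniform random numbers as single operations.

**Theorem 4.** *Let a sparse problem have a solution $u^*$, not necessarily bounded by one, and put $W=N+\|u^*\|_1/\varepsilon$. Algorithm 3 returns an $\varepsilon$-solution after $O(W\log^4W)$ operations in expectation. For a bounded problem, this is the cost of $O(\varepsilon^{-1}\log^4(N/\varepsilon))$ matrix-vector products.*

*Proof.* We work with the rescaled problem and consider a run with $R\ge\|u^*\|_1$, at first without the limit on jumps. Let

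$$\phi(x)=\int_0^x\operatorname{arsinh}t\,dt,\qquad D(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y).$$

We use the elementary relations

$$D(x,\sinh\theta)=\phi(x)+\cosh\theta-1-x\theta,\qquad D(x,y)\ge\frac{(x-y)^2}{2\sqrt{1+\max\{x^2,y^2\}}}, \tag{10}$$

$$\cosh(\theta+\xi)\le\cosh\theta+\xi\sinh\theta+\xi^2\cosh\theta\qquad(|\xi|\le1). \tag{11}$$

*The target.* The map $F+\mu\phi'$ is continuous, monotone and coercive. So there is $\hat u\in\Omega$ with $\hat u_i\perp F_i(\hat u)+\mu\hat\theta_i$ for all $i$, where $\hat\theta=\phi'(\hat u)$. By (1) and monotonicity, $(\hat u-u^*)^T\hat\theta\le0$. Since $\phi$ is convex, even and zero at the origin,

$$\sum_i\phi(\hat u_i)\le\sum_i\phi(u_i^*)\le\phi(R)\le R\Lambda . \tag{12}$$

Hence $\hat u_i\in\Omega_i^R$ and $\|e(\hat u)\|_\infty\le\mu\Lambda=1/4$.

*The contraction.* Put

$$D_i=D(a_i,u_i),\qquad V_i=D(\hat u_i,u_i)+D_i,\qquad V=\sum_iV_i .$$

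By (10), $V_i$ is convex in $\theta_i$ with derivative $v_i-\hat u_i$. Its minimizer lies in $\Theta_i$, so projection onto $\Theta_i$ does not increase $V_i$. Likewise, stopping at an endpoint does not increase its rate of change. Between jumps, therefore,

$$\dot V\le-(v-\hat u)^T\big(F(a)+\mu\theta\big).$$

For a jump of the first kind, put $\xi=M_{ij}(v_j-a_j)/p_{ij}$. Since $|v_j-a_j|\le4\omega_j$, we have $|\xi|\le1$. By (11), the jump increases $V$ by at most $-\xi(v_i-\hat u_i)+2\omega_i\xi^2$. Now $(v_j-a_j)^2\le8\omega_jD_j$ by (10), and also $\omega_i\le p_{ij}$ and $\sum_iM_{ij}^2\le1/16$. These jumps thus change $V$ at an expected rate of at most

$$-(v-\hat u)^TM(v-a)+\sum_j\omega_jD_j .$$

A jump of the second kind decreases $V$ by $D_j$. Adding the three contributions, the total expected rate of change $\mathcal LV$ satisfies

$$\mathcal LV\le-(v-\hat u)^T\big(F(v)+\mu\theta\big)-2\sum_jD_j\le-\mu(v-\hat u)^T(\theta-\hat\theta)-2\sum_jD_j . \tag{13}$$

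The second inequality uses monotonicity, the definition of $\hat u$, and $v\in\Omega$.

Fix $i$ and let $t=|\theta_i-\hat\theta_i|\le2\Lambda$. Then

$$|u_i-\hat u_i|\ge(1-e^{-t})\cosh\theta_i\ge\frac t{1+t}\cosh\theta_i .$$

From $D(a_i,\sinh(\theta_i+\xi))\ge0$ and (11) we get $\xi(a_i-u_i)\le D_i+\xi^2\cosh\theta_i$ for $|\xi|\le1$. The choice $\xi=\pm t/(2+2t)$ gives

$$t|u_i-a_i|\le2(1+t)D_i+\tfrac12t|u_i-\hat u_i| .$$

Since $v_i-\hat u_i=(u_i-\hat u_i)+(u_i-a_i)$ and $t|u_i-\hat u_i|\ge D(\hat u_i,u_i)$, it follows that

$$(v_i-\hat u_i)(\theta_i-\hat\theta_i)\ge\tfrac12D(\hat u_i,u_i)-2(1+t)D_i .$$

As $2\mu(1+t)\le3/2$, inequality (13) yields $\mathcal LV\le-\mu V/2$. The states and rates are bounded, so Dynkin's formula applies. With (12), it gives at every time $\tau$

$$\mathbb E\,V(\tau)\le e^{-\mu\tau/2}R\Lambda . \tag{14}$$

At $\tau=48\Lambda^2$, relations (10), (14) and $e^\Lambda\ge2R$ imply

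$$\Pr\{\|u-\hat u\|_\infty>3/4\}\le\tfrac{32}9(1+R)R\Lambda(2R)^{-6}\le\tfrac1{64}.$$

After rescaling, $e$ is $1$-Lipschitz in the max-norm. Hence $u$ passes Step 2 with probability at least $63/64$.

*The work.* The inequality in (10) implies

$$1+\max\{|x|,|y|\}\le2\big(1+\min\{|x|,|y|\}\big)+2D(x,y).$$

Apply this to the pairs $(a_i,u_i)$, $(\hat u_i,u_i)$ and $(\hat u_i,0)$. We obtain

$$\omega_i\le6\big(1+\max\{|a_i|,|u_i|\}\big)\le48\big(1+\phi(\hat u_i)+V_i\big).$$

By (12) and (14), the expected total jump rate is $O(R\Lambda)$. So the expected number of jumps is $O(R\Lambda^3)$. For large $C$, the limit in Step 1 is exceeded with probability at most $1/64$.

The process can be simulated exactly. Between the jumps that affect it, $\theta_i$ moves monotonically according to

$$\theta_i(\tau_0+\tau)=P_{\Theta_i}\big[e^{-\mu\tau}\theta_i(\tau_0)-(1-e^{-\mu\tau})F_i(a)/\mu\big].$$

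Each rate is therefore a step function with $O(\Lambda)$ explicit steps. Its next jump time is found in $O(\Lambda)$ operations, by integrating it up to an exponential random number. We keep these times in a heap. One jump alters only $O(1)$ trajectories and rates, so it costs $O(\Lambda+\log N)=O(\Lambda)$ operations.

Every run thus costs $O(R\Lambda^4)$ operations. Doubling $R$ multiplies $R\Lambda^4$ by at least 2 and by less than 10. Once $R\ge\|u^*\|_1$, each run fails with probability at most $1/32$. Summing the two geometric series and undoing the scaling proves the theorem. ∎

## 7. Conclusion

On bounded sparse problems, the insensitivity to size reported in [7] fails in the worst case for the number of iterations, and it holds up to logarithms for the work per nonzero. For parallel rounds the exponent of $N$ is exactly $1/4$. It is exactly $1/3$ for polynomial-time processors, provided that NP ≠ RP.

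These results have limits. The lower bounds concern the worst case and say nothing about the random transportation problems tested in [7], whose rows are not of bounded length. Algorithms 1 and 2 use long messages and serve to determine the round complexity. They are not proposed as practical solvers. Algorithm 3 is analysed in exact real arithmetic and has not been tested numerically. We do not know whether a single algorithm can combine nearly linear work with about $N^{1/3}$ rounds.
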